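\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\allowdisplaybreaks

\title{Secure Multiplex Coding with a Common Message\\ and Disclosed Secret Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study secure multiplex coding with a common message when the eavesdropper also obtains some of the secret messages. The disclosed set is an unknown member of a prescribed family. For independent uniform messages and stochastic encoders, we determine the capacity region, with conditional equivocation rates and strong secrecy, in three cases:
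(1) nested families over any discrete memoryless channel;
(2) arbitrary families over the scalar Gaussian channel with a noisier eavesdropper, and over discrete channels whose eavesdropper sees the legitimate output through an erasure channel;
(3) transitively symmetric rates and requirements over any discrete memoryless channel.
The first region is single-letter and contains the theorem of Matsumoto and Hayashi as the case without disclosure. The other two are expressed through the almost entropic cone.
\end{abstract}

\begin{IEEEkeywords}
broadcast channel with confidential messages, information theoretic security, side information, almost entropic functions
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
Channel noise can hide a message from an eavesdropper of unlimited computing power, as Wyner \cite{wyner} showed for the wiretap channel. Csisz\'ar and K\"orner \cite{ck} extended his result to the broadcast channel with confidential messages, where the sender Alice also has a common message for the legitimate receiver Bob and the eavesdropper Eve. These codes spend part of the rate on dummy random bits.

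The secure multiplex coding of Kobayashi, Yamamoto and Ogawa \cite{kyo} recovers that rate by sending $T$ secret messages together, so that each is masked by the others. Matsumoto and Hayashi \cite{mh} added a common message and found the capacity region, including the equivocation of every collection of secret messages. Hayashi and Matsumoto \cite{hm} went on to treat dependent and non-uniform messages, leakage exponents and universal codes.

These capacity theorems assume that Eve never learns a secret message by other means. Yet a message may be published or stolen later, and it then stops masking the others. The danger was pointed out in \cite[Remark 2]{kyo}, where the suggested remedy is to give up multiplexing. Three questions remain.
(1) How much equivocation can survive a disclosure?
(2) How does it trade off against the rates and against the equivocation before the disclosure?
(3) Which code is optimal when Alice does not know which messages will be disclosed?

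In this paper we prescribe a family $\cJ$ of sets of messages that may be disclosed. For each $J\in\cJ$ and each collection of the other messages, we require an equivocation rate given Eve's signal and the messages in $J$. We determine the capacity region in the following cases.
\begin{itemize}
\item The family is nested and the discrete memoryless channel is arbitrary (Theorem \ref{th:nested}). The region is single-letter, and $\cJ=\{\emptyset\}$ gives the main theorem of \cite{mh}.
\item The family is arbitrary, and the channel is scalar Gaussian with a noisier Eve, or discrete with Eve seeing Bob's output through an erasure channel (Theorem \ref{th:any}).
\item The discrete memoryless channel is arbitrary, and the rates and requirements are invariant under a transitive permutation group (Theorem \ref{th:sym}).
\end{itemize}
The last two regions involve the almost entropic cone. They become explicit for $T\le3$ and under full symmetry, and Corollary \ref{cor:hard} shows that the cone cannot be avoided in general. For the remaining discrete cases we obtain the region only within a factor of two.

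The closest earlier models that we know are the trade-off between one public and one private message \cite{hw}, and layered secrecy over degraded broadcast channels \cite{zou}, where the eavesdroppers are ordered by channel quality. The almost entropic cone is known to govern network coding \cite{cg}.

Several of our tools are borrowed. Simultaneous hashing and the conversion of a source model into a channel code follow \cite{wull,yag}, correlated auxiliary variables go back to \cite{marton}, and the passage to strong secrecy by repetition and hashing follows \cite{mw}. The converse parts use the methods of \cite{ck,bergmans}. Dirty paper coding \cite{costa} has been used for secrecy before, for example in \cite{llps}. What we add is a way to combine them. We make the messages' auxiliary variables independent given Eve's signal, and then reshape the equivocation into a prescribed almost entropic function at no cost in rate. Frank's separation theorem \cite{frank} shows that this meets the converse in Theorem \ref{th:any}.

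Section \ref{sec2} collects known results. Section \ref{sec3} states the capacity theorems and proves their converse parts, a general direct theorem, and the direct part for nested families. Section \ref{sec4} constructs the auxiliary variables for the other two direct parts. Section \ref{sec5} is the conclusion.

\section{Preliminary}\label{sec2}
\subsection{Channels and notation}
Logarithms are binary. Put $\cT=\{1,\ldots,T\}$ and $L^c=\cT\setminus L$. For a vector $r$ we write $r(L)=\sum_{i\in L}r_i$, and for random variables $V_L=(V_i:i\in L)$. Also $[x]^+=\max\{x,0\}$.

The channel is memoryless, with input $X$ and outputs $Y$ at Bob and $Z$ at Eve. The two marginal channels have capacities $C_Y$ and $C_Z$, and only these marginals affect achievability. We call the channel
\begin{itemize}
\item \emph{finite} if all three alphabets are finite;
\item \emph{erasure-degraded} if it is finite and $Z$ is obtained from $Y$ by an independent erasure of probability $1-\kappa$, where $0<\kappa<1$ and $P_{Y|X}$ is arbitrary;
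\item \emph{Gaussian} if $Y=X+N_Y$ and $Z=X+N_Z$ with real Gaussian noises of variances $0<\sigma_Y^2<\sigma_Z^2$, and every transmitted word satisfies $\|x^n\|^2\le nP$.
\end{itemize}
For erasure-degraded and Gaussian channels, respectively, define
\[
\zeta(y)=\kappa y,\qquad
\zeta(y)=\tfrac12\log\Bigl(1+\frac{\sigma_Y^2}{\sigma_Z^2}(2^{2y}-1)\Bigr)\qquad(y\ge0).
\]
In both cases $\zeta$ is convex, $\zeta(0)=0$, $0<\zeta'<1$ and $\zeta(C_Y)=C_Z$. Put
\[
\varphi(y)=y-\zeta(y),\qquad C(R_0)=\zeta^{-1}(C_Z-R_0)\quad(0\le R_0\le C_Z).
\]
The function $\varphi$ is concave and increasing.

Auxiliary random variables take finitely many values unless we say otherwise. On the Gaussian channel, the notation $W\to X\to YZ$ includes the requirement that $X$ be normal with mean $0$ and variance $P$. We abbreviate
\[
\mu(U)=\min\{I(U;Y),I(U;Z)\}.
\]

\subsection{Secure multiplex coding without disclosure}
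Let $R_0$ be the rate of the common message and $R_1,\ldots,R_T$ those of the secret messages. Let $R_e(A)$ be the equivocation rate required of the collection $A\subseteq\cT$.

\begin{theorem}[\cite{mh}]\label{th:mh}
For a finite channel, the capacity region without disclosure consists of the tuples for which some Markov chain $U\to V\to X\to YZ$ satisfies
\begin{equation}\label{eq:ck}
R_0\le\mu(U),\qquad R_0+R(\cT)\le\mu(U)+I(V;Y|U)
\end{equation}
and $R_e(A)\le\min\{R(A),\,I(V;Y|U)-I(V;Z|U)\}$ for all nonempty $A$.
\end{theorem}

\subsection{Polymatroids and almost entropic functions}
A \emph{polymatroid} on a finite set $E$ is a nondecreasing submodular function $h$ on its subsets with $h(\emptyset)=0$. A vector $x\ge0$ \emph{lies below} $h$ if $x(K)\le h(K)$ for all $K$. It is a \emph{base} if moreover $x(E)=h(E)$. A base satisfies $x(L)\ge h(E)-h(E\setminus L)$ for all $L$.

\begin{proposition}[\cite{edmonds,frank}]\label{prop:poly}
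Let $h$ be a polymatroid on $E$.
\begin{enumerate}
\item[(a)] For a vector $r\ge0$, the maximum of $x(E)$ over the $x\le r$ lying below $h$ equals $\min_K\{h(K)+r(E\setminus K)\}$.
\item[(b)] Every vector lying below $h$ is dominated by a base. Every base is a convex combination of the \emph{greedy vectors}, given by $x_{i_k}=h(\{i_1,\ldots,i_k\})-h(\{i_1,\ldots,i_{k-1}\})$ for the orderings $i_1,i_2,\ldots$ of $E$.
\item[(c)] If $p$ is supermodular, $p(\emptyset)=0$ and $p\le h$, then some real vector $x$ satisfies $p(K)\le x(K)\le h(K)$ for all $K$.
\end{enumerate}
\end{proposition}

A function on the subsets of $\cT$ is \emph{almost entropic} if it is a limit of functions $L\mapsto H(G_L)$ with finite-valued $G_1,\ldots,G_T$. These functions form a closed convex cone of polymatroids, which contains all polymatroids when $T\le3$ \cite{zy}. By convexity, the cone also contains every function $L\mapsto H(G_L|B)$. It is not polyhedral for $T=4$ \cite{matus}. No algorithm decides, given $T$ and an integer-valued function, whether the function is almost entropic \cite{yashfe}.

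\section{Secure multiplex coding with disclosed messages}\label{sec3}
\subsection{Privacy amplification with several hash functions}
We need a version of the simultaneous hashing lemmas of \cite{wull,yag}, and include its proof. Let $E$ be a finite set, let $W_i$ $(i\in E)$ be finite-valued, and let $B$ be a random variable that may have real components. Take $N$ independent copies of $(W_E,B)$. For rates $r_i\ge0$, let $\Phi=(\Phi_i)$ be independent, uniformly random functions, where $\Phi_i$ maps $W_i^N$ to a string $F_i$ of $\lfloor Nr_i\rfloor$ bits. Write $F=F_E$.

A quantity is \emph{negligible} if it is exponentially small in $N$. We say that $F$ is \emph{hidden from} $B'$ if the total variation distance $\epsilon$ between $P_{FB'}$ and $(\text{uniform})\times P_{B'}$ is negligible. The continuity bound for entropy gives
\begin{equation}\label{eq:cont}
H(F|B')\ge(1-\epsilon)\log|\mathcal{F}|-h_2(\epsilon),
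\end{equation}
where $\mathcal F$ is the alphabet of $F$ and $h_2$ is the binary entropy. So a hidden string of $O(N)$ bits has conditional entropy within $o(1)$ of its length.

\begin{lemma}\label{lem:hash}
Let $D$ take at most $2^{N\eta}$ values, and let $\Phi$ be independent of $(W_E^N,B^N,D)$. Suppose that $r(K)+\eta<H(W_K|B)$ for every nonempty $K\subseteq\{i:r_i>0\}$. Then $F$ is hidden from $(B^N,D,\Phi)$.
\end{lemma}

\noindent\emph{Proof.}
We may assume that all $r_i>0$. Choose $\gamma>0$ with $r(K)+\eta+2\gamma\le H(W_K|B)$ for all nonempty $K$. Call a value $(w,b)$ of $(W_E^N,B^N)$ good if
\[
P(w_K|b)\le2^{-N(H(W_K|B)-\gamma)}\quad\text{for all nonempty }K.
\]
By the Chernoff bound for the lower tail of a sum of nonnegative variables, the bad values have negligible probability.

Fix $b$ and a value $d$ of $D$. Let $p(w)=P(w,d|b)$ for good $(w,b)$, and $p(w)=0$ otherwise. Let $\pi_d$ be the total mass of $p$, and $q$ its image under $\Phi$. Let $n_K$ be the alphabet size of $F_K$. Two tuples that agree exactly in the components in $K$ collide with probability $n_K/n_E$. Hence
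\[
\mathbf{E}\sum_s\Bigl(q(s)-\frac{\pi_d}{n_E}\Bigr)^2
\le\frac1{n_E}\sum_{K\ne\emptyset}n_K\sum_wp(w)P(w_K|b)
\le\frac{\pi_d}{n_E}\,2^{|E|-N(\eta+\gamma)}.
\]
By the Cauchy--Schwarz inequality,
\[
\mathbf{E}\sum_s|q(s)-\pi_d/n_E|\le\bigl(\pi_d\,2^{|E|-N(\eta+\gamma)}\bigr)^{1/2},
\qquad \sum_d\sqrt{\pi_d}\le2^{N\eta/2}.
\]
Summing over $d$ and averaging over $b$ bounds the $\ell_1$ distance by $2^{(|E|-N\gamma)/2}+2\Pr[\text{bad}]$. \qed

\begin{lemma}\label{lem:ent}
For any $r\ge0$ and $K\subseteq E$,
\begin{align}
H(W_K^N|B^N,F,\Phi)&\ge N\min_{K\subseteq L\subseteq E}\{H(W_L|B)-r(L)\}-o(N),\label{eq:low}\\
H(W_E^N|B^N,F,\Phi)&\le N\max_{L\subseteq E}\{H(W_L|B,W_{E\setminus L})-r(L)\}+o(N).\label{eq:up}
\end{align}
\end{lemma}

\noindent\emph{Proof.}
Take a maximizer $x$ in Proposition \ref{prop:poly}(a) for the polymatroid $L\mapsto H(W_L|B)$. For any $\gamma>0$, Lemma \ref{lem:hash} applies to the first $\lfloor N[x_i-\gamma]^+\rfloor$ bits of the $F_i$. By (\ref{eq:cont}), letting $\gamma\to0$,
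\begin{equation}\label{eq:star}
H(F|B^N,\Phi)\ge N\min_{L\subseteq E}\{H(W_L|B)+r(E\setminus L)\}-o(N).
\end{equation}
The left side of (\ref{eq:up}) equals $NH(W_E|B)-H(F|B^N,\Phi)$, so (\ref{eq:up}) follows. The left side of (\ref{eq:low}) is at least
\[
NH(W_K|B)+H(F_{E\setminus K}|B^N,W_K^N,\Phi)-Nr(E).
\]
Apply (\ref{eq:star}) to the middle term, with index set $E\setminus K$ and side information $(B,W_K)$. \qed

\subsection{Capacity regions}
Fix a family $\cJ$ of proper subsets of $\cT$. A pair $(A,J)$ is \emph{admissible} if $J\in\cJ$ and $\emptyset\ne A\subseteq J^c$. A \emph{tuple} consists of nonnegative numbers $R_0,\ldots,R_T$ and $R_e(A|J)$, one for each admissible pair.

\begin{definition}\label{def:ach}
A code of length $n$ has independent uniform messages $S_0,\ldots,S_T$ on finite sets $\mathcal S_0,\ldots,\mathcal S_T$, a stochastic encoder, a decoder of all the messages at Bob, and a decoder of $S_0$ at Eve. A tuple is \emph{achievable} if there is a sequence of codes such that both error probabilities tend to zero, $\frac1n\log|\mathcal S_i|\to R_i$ for every $i$, and every admissible pair satisfies
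\begin{align*}
\liminf_{n\to\infty}\tfrac1nH(S_A|Z^n,S_0,S_J)&\ge R_e(A|J),\\
\lim_{n\to\infty}I(S_A;Z^n|S_0,S_J)&=0\quad\text{if }R_e(A|J)=R(A).
\end{align*}
The \emph{capacity region} is the set of achievable tuples.
\end{definition}

One code must serve all $J\in\cJ$. We take no closure, so the theorems below give strong secrecy on the boundary as well. Conditioning on $S_0$ does not change the equivocation rates, because Eve decodes $S_0$, and it can only increase the mutual information.

\begin{theorem}\label{th:nested}
Let the channel be finite, and let $\cJ=\{J_0,\ldots,J_{m-1}\}$ with $\emptyset=J_0\subsetneq J_1\subsetneq\cdots\subsetneq J_m=\cT$. A tuple is achievable if and only if some Markov chain $U_0\to U_1\to\cdots\to U_m\to X\to YZ$ satisfies
\begin{align}
R_0+R(J_k)&\le\mu(U_0)+I(U_k;Y|U_0)&&(0\le k\le m),\label{eq:n1}\\
R_e(A|J_j)&\le R(A\setminus J_k)+I(U_k;Y|U_j)-I(U_k;Z|U_j)&&(j\le k\le m)\label{eq:n2}
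\end{align}
for all admissible $(A,J_j)$. It suffices that $U_k$ take $(|\mathcal X|+2m+2)^{k+1}$ values, where $\mathcal X$ is the input alphabet.
\end{theorem}

For $m=1$ these are the inequalities of Theorem \ref{th:mh}. To treat other families, we say that a function $h$ \emph{supports} a tuple if $h$ is almost entropic and
\[
h(\{i\})\le R_i\quad(i\in\cT),\qquad R_e(A|J)\le h(A\cup J)-h(J)\quad((A,J)\text{ admissible}).
\]
Monotonicity and subadditivity then give
\begin{equation}\label{eq:supp}
R_e(A|J)\le R(A\setminus L)+h(L)-h(J)\quad\text{for all }L\supseteq J.
\end{equation}

\begin{theorem}\label{th:any}
Let the channel be Gaussian or erasure-degraded, and let $\cJ$ be arbitrary. A tuple is achievable if and only if $R_0\le C_Z$, $R(\cT)\le C(R_0)$, and the tuple is supported by a function $h$ with
\begin{equation}\label{eq:any}
h(\cT)-h(L)\le\varphi\bigl(C(R_0)-R(L)\bigr)\quad\text{for all }L\subseteq\cT.
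\end{equation}
\end{theorem}

\begin{theorem}\label{th:sym}
Let the channel be finite and $\cJ$ arbitrary. Every achievable tuple satisfies the following condition.
\begin{enumerate}
\item[($*$)] There are a Markov chain $U\to V\to X\to YZ$ satisfying (\ref{eq:ck}) and a supporting function $h$ with $h(\cT)\le I(V;Y|U)-I(V;Z|U)$.
\end{enumerate}
Conversely, let a tuple satisfy ($*$).
\begin{enumerate}
\item[(a)] If $\cJ$ and the tuple are invariant under a permutation group acting transitively on $\cT$, then the tuple is achievable.
\item[(b)] In every case, the tuple obtained by halving $R_1,\ldots,R_T$ and all $R_e(A|J)$ is achievable.
\end{enumerate}
\end{theorem}

The proofs begin in Section \ref{sec:conv}. We first draw two consequences.

\begin{corollary}\label{cor:sym}
Let the channel be finite and let $\cJ$ contain all proper subsets. Suppose that $R_1=\cdots=R_T$ and that $R_e(A|J)$ depends only on $|A|$ and $|J|$. The tuple is achievable if and only if there are a Markov chain satisfying (\ref{eq:ck}) and numbers $R_1\ge x_1\ge\cdots\ge x_T\ge0$ with
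\[
x_1+\cdots+x_T\le I(V;Y|U)-I(V;Z|U),\qquad R_e(A|J)\le x_{|J|+1}+\cdots+x_{|J|+|A|}.
\]
\end{corollary}

\noindent\emph{Proof.}
Averaging $h$ in ($*$) over all permutations gives a function $h(L)=x_1+\cdots+x_{|L|}$ with $R_1\ge x_1\ge\cdots\ge x_T\ge0$. Conversely, any such function is a nonnegative combination of the functions $\min\{|L|,j\}$. These are almost entropic, being proportional to the entropy functions of Reed--Solomon codes. Now apply Theorem \ref{th:sym}. \qed

\begin{remark}
Let Bob receive three noiseless bits per channel use, and let Eve see each three-bit symbol with probability $1/3$. The secrecy capacity is $2$. Take $R_0=0$ and $R_1=R_2=R_3=1$, which fills Bob's channel. A code that attains all the largest equivocation rates of Theorem \ref{th:mh} has rate $2$ for both $\{2,3\}$ and $\{1,2,3\}$. It therefore leaves no equivocation rate for $S_1$ once $S_2$ and $S_3$ are disclosed. Corollary \ref{cor:sym} with $x=(1,\frac12,\frac12)$ gives a code of the same rates in which every message is strongly secret, and retains half of its entropy when both of the others are disclosed.
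\end{remark}

\begin{corollary}\label{cor:hard}
Let $T\ge2$, let $\cJ$ contain all proper subsets, and take the erasure-degraded channel with binary $Y=X$ and $\kappa=1-1/T$. For a polymatroid $h$ with $h(\cT)=1/T$, the tuple
\[
R_0=0,\qquad R_i=h(\{i\}),\qquad R_e(A|J)=h(A\cup J)-h(J)
\]
is achievable if and only if $h$ is almost entropic. Hence the capacity region is not a polyhedron for $T=4$, and achievability of a rational tuple is undecidable when $T$ is part of the input.
\end{corollary}

\noindent\emph{Proof.}
Here $C(0)=1$ and $\varphi(y)=y/T$. Since $h(L)\ge R(L)/T$, we have $R(\cT)\le1$ and (\ref{eq:any}). So Theorem \ref{th:any} gives achievability when $h$ is almost entropic.

Conversely, let $h'$ be the function that Theorem \ref{th:any} supplies for an achievable tuple. The pairs $(L,\emptyset)$ give $h'\ge h$. The pairs $(L^c,L)$, together with $h'(\cT)\le1/T$, give $h'\le h$. Thus $h=h'$ is almost entropic. The last assertions follow from \cite{matus,yashfe}, since every nonzero polymatroid can be scaled to have $h(\cT)=1/T$. \qed

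\subsection{Converse parts}\label{sec:conv}
Take a sequence of codes achieving a tuple, and put $h_n(L)=\frac1nH(S_L|Z^n,S_0)$. These functions are bounded and almost entropic. Pass to a subsequence on which $h_n\to h$. Then $h$ supports the tuple. By Fano's inequality,
\begin{equation}\label{eq:fano}
h_n(L)=\tfrac1n\{I(S_L;Y^n|S_0)-I(S_L;Z^n|S_0)\}+o(1).
\end{equation}

\noindent\emph{Converse parts of Theorems \ref{th:nested} and \ref{th:sym}.}
As in \cite{ck}, let $\Theta$ be an independent uniform index in $\{1,\ldots,n\}$, and put
\[
U=(\Theta,S_0,Y^{\Theta-1},Z_{\Theta+1}^n),\qquad (X,Y,Z)=(X_\Theta,Y_\Theta,Z_\Theta).
\]
Then $(U,S_\cT)\to X\to YZ$. The Csisz\'ar sum identity \cite[Lemma 7]{ck} states that
\[
\Sigma_L:=\sum_tI(Z_{t+1}^n;Y_t|Y^{t-1},S_0,S_L)=\sum_tI(Y^{t-1};Z_t|Z_{t+1}^n,S_0,S_L).
\]
The chain rule gives
\[
I(S_L;Y^n|S_0)=nI(S_L;Y|U)+\Sigma_\emptyset-\Sigma_L,\qquad I(S_0;Y^n)+\Sigma_\emptyset\le nI(U;Y),
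\]
and the same two relations with $Z$ in place of $Y$. Both receivers decode $S_0$, Bob decodes $S_L$, and $\Sigma_L\ge0$. Together with (\ref{eq:fano}), this yields, for every $L$,
\begin{align}
R_0+R(L)&\le\mu(U)+I(S_L;Y|U)+o(1),\label{eq:c1}\\
h(L)&=I(S_L;Y|U)-I(S_L;Z|U)+o(1).\label{eq:c2}
\end{align}
Put $U_k=(U,S_{J_k})$. Then (\ref{eq:c1}) gives (\ref{eq:n1}), and (\ref{eq:supp}) with (\ref{eq:c2}) gives (\ref{eq:n2}), both up to $o(1)$. The choice $V=(U,S_\cT)$ gives ($*$) up to $o(1)$.

It remains to bound the alphabets. All the information quantities above are determined by $P_X$ and the $2m+2$ numbers $H(Y|U_k)$, $H(Z|U_k)$. By Carath\'eodory's theorem, these are preserved by a suitable reweighting of at most $|\mathcal X|+2m+2$ values of $U_0$. Repeat this for $U_1$ conditionally on each retained value of $U_0$, and so on. This gives the stated sizes, and the case $m=1$ covers ($*$). Compactness now removes the $o(1)$ terms. \qed

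\medskip\noindent\emph{Converse part of Theorem \ref{th:any}.}
For a collection $W$ of messages, put $y(W)=\frac1nI(X^n;Y^n|W)$ and $z(W)=\frac1nI(X^n;Z^n|W)$. We claim that
\begin{equation}\label{eq:epi}
\zeta(y(W))\le z(W)\le y(W).
\end{equation}
The second inequality holds because Eve's channel is degraded. On the Gaussian channel, the first is the conditional entropy power inequality applied to $Y^n$ plus noise of variance $\sigma_Z^2-\sigma_Y^2$, as in \cite{bergmans}. On an erasure-degraded channel,
\[
nz(W)=\kappa\sum_t\{H(Y_t|W,Z^{t-1})-H(Y_t|X_t)\}
\ge\kappa\sum_t\{H(Y_t|W,Y^{t-1})-H(Y_t|X_t)\}=\kappa ny(W).
\]

Since Eve decodes $S_0$,
\[
R_0\le z(\emptyset)-z(S_0)+o(1)\le C_Z-\zeta(y(S_0))+o(1).
\]
Thus $R_0\le C_Z$ and $y(S_0)\le C(R_0)+o(1)$. Since Bob decodes $S_L$,
\[
0\le y(S_0,S_L)=y(S_0)-R(L)+o(1)\le C(R_0)-R(L)+o(1).
\]
In particular $R(\cT)\le C(R_0)$. Finally, (\ref{eq:fano}) and (\ref{eq:epi}) give
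\begin{align*}
h_n(\cT)-h_n(L)&=\{y(S_0,S_L)-z(S_0,S_L)\}-\{y(S_0,S_\cT)-z(S_0,S_\cT)\}+o(1)\\
&\le\varphi(y(S_0,S_L))+o(1).
\end{align*}
As $\varphi$ is continuous and increasing, (\ref{eq:any}) follows. \qed

\subsection{Direct parts}
All three direct parts rest on one sufficient condition.

\begin{proposition}\label{prop:dir}
Let the channel be finite or Gaussian, and let $\cJ$ be arbitrary. A tuple is achievable if, for every $\delta>0$, there are a Markov chain $(U,V_\cT)\to X\to YZ$ and numbers $f_1,\ldots,f_T\ge0$ that satisfy the following up to an additive $\delta$:
\begin{align}
H(V_L|U,Y,V_{L^c})&\le f(L),\label{eq:d1}\\
R_0+R(L)&\le\mu(U)+H(V_L|U)-f(L),\label{eq:d2}\\
R_e(A|J)&\le R(A\setminus L)+H(V_L|U,Z,V_J)-f(L\setminus J).\label{eq:d3}
\end{align}
Here (\ref{eq:d1}) and (\ref{eq:d2}) are required for all $L\subseteq\cT$, and (\ref{eq:d3}) for all admissible $(A,J)$ and all $L\supseteq J$.
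\end{proposition}

\noindent\emph{Proof.}
Fix $\delta>0$, and take variables for which the inequalities hold up to $\delta/2$.

\emph{Step 1: binning.}
Put $V_0=U$ and $f_0=\max\{H(U|Y),H(U|Z)\}$, so that $H(U)-f_0=\mu(U)$. Take $\ell$ independent copies of all the variables. For $0\le i\le T$, hash $V_i^\ell$ to $\lfloor\ell f_i\rfloor$ bits by independent random functions. Let $Q$ consist of these functions and their values. Put $M_0=U^\ell$, $M_i=(U^\ell,V_i^\ell)$ for $i\in\cT$, and $M=(M_0,\ldots,M_T)$. Then $(Q,M)\to X^\ell\to Y^\ell Z^\ell$. For large $\ell$ we claim that
\begin{align}
&H(M|Y^\ell,Q)\le\ell\delta,\qquad H(M_0|Z^\ell,Q)\le\ell\delta,\label{eq:s1}\\
&H(M_K|Q)\ge\ell(R(K)-\delta)&&(K\subseteq\{0,\ldots,T\}),\label{eq:s2}\\
&H(M_K|Z^\ell,M_0,M_J,Q)\ge\ell(R_e(A|J)-R(A\setminus K)-\delta)&&(K\subseteq A),\label{eq:s3}
\end{align}
the last for every admissible $(A,J)$.

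For (\ref{eq:s1}), apply (\ref{eq:up}) to $U$ alone with $B=Y$ and with $B=Z$. Then apply it to $V_\cT$ with $B=(U,Y)$, and use (\ref{eq:d1}).

For (\ref{eq:s2}), we may assume $0\in K$, since every $M_i$ contains $M_0$. Apply (\ref{eq:low}) with $E=\{0,\ldots,T\}$ and constant $B$, and use (\ref{eq:d2}).

For (\ref{eq:s3}), note that the hash values indexed by $\{0\}\cup J$ are determined by $(M_0,M_J)$ and the hash functions. Apply (\ref{eq:low}) with $E=J^c$ and $B=(U,Z,V_J)$. Then use (\ref{eq:d3}) and $R(A\setminus L)\le R(A\setminus K)$ for $L\supseteq K$.

\emph{Step 2: extraction of the messages.}
Fix $\ell$ and take $N$ independent copies of $(Q,M,X^\ell,Y^\ell,Z^\ell)$. By (\ref{eq:s1}) and the Slepian--Wolf theorem \cite{sw}, there are a function $D_1$ of $M^N$ and a function $D_0$ of $M_0^N$, each with at most $2^{2N\ell\delta}$ values, that allow the following decoding with error probability $o(1)$:
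\begin{itemize}
\item $M^N$ from $(Y^{N\ell},Q^N,D_1)$;
\item $M_0^N$ from $(Z^{N\ell},Q^N,D_0)$.
\end{itemize}
Put $D=(D_0,D_1)$. With new random functions $\Phi=(\Phi_0,\ldots,\Phi_T)$, hash $M_i^N$ to a string $S_i$ of $\lfloor N\ell[R_i-6\delta]^+\rfloor$ bits. By (\ref{eq:s2}) and Lemma \ref{lem:hash},
\begin{equation}\label{eq:unif}
(S_0,\ldots,S_T)\text{ is hidden from }(Q^N,\Phi).
\end{equation}

Fix an admissible $(A,J)$, and consider the polymatroid $\rho(K)=\frac1\ell H(M_K|Z^\ell,M_0,M_J,Q)$ on $A$. By (\ref{eq:s3}) and Proposition \ref{prop:poly}(a), there are $0\le r_i\le R_i$ $(i\in A)$ with
\[
r(A)\ge R_e(A|J)-\delta,\qquad r(K)\le\rho(K)+\delta\quad(K\subseteq A).
\]
If $R_e(A|J)=R(A)$, then (\ref{eq:s3}) allows the choice $r_i=R_i$, and we make that choice. Let $S_i'$ be the first $\lfloor N\ell[r_i-6\delta]^+\rfloor$ bits of $S_i$. Lemma \ref{lem:hash} applies with $\eta=4\ell\delta$, because $r(K)-6\delta+4\delta<\rho(K)$. It shows that $S_A'$ is hidden from $(Z^{N\ell},M_0^N,M_J^N,Q^N,D,\Phi)$. The parts of $\Phi$ not used to form $S'_A$ can be included here because they are independent of everything else. In particular,
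\begin{equation}\label{eq:hid}
S_A'\text{ is hidden from }(Z^{N\ell},S_0,S_J,D,Q^N,\Phi).
\end{equation}

\emph{Step 3: the code.}
Each value $\omega$ of $(Q^N,\Phi)$ defines a code as follows. Given messages $s$, Alice draws $(M^N,X^{N\ell})$ from its conditional distribution given $\omega$ and $(S_0,\ldots,S_T)=s$. If that event has probability zero, she uses a fixed value. She transmits $X^{N\ell}$. She then sends $D_1$ to Bob and $D_0$ to Eve by ordinary channel codes. This takes $O(N\ell\delta)$ further channel uses, with a constant depending only on the channel. Bob recovers $M^N$, Eve recovers $M_0^N$, and both apply $\Phi$.

If $C_Z=0$, then (\ref{eq:s1}) and (\ref{eq:s2}) give $R_0\le2\delta$, so $S_0$ is empty and $D_0$ need not be sent. If $C_Y=0$, all the messages are empty for the same reason. On the Gaussian channel, Alice replaces $X^{N\ell}$ by zeros if its energy exceeds $(1+\delta)N\ell P$, and she appends $\lceil N\ell\delta\rceil$ zeros. The power constraint then holds. The replacement has negligible probability in Step 2, where the letters are independent and normal.

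Draw $\omega$ from its own distribution, and draw the messages uniformly and independently of it. By (\ref{eq:unif}), the resulting joint distribution is at negligible distance from that of Step 2. So the error probabilities, averaged over $\omega$, tend to zero. Eve's additional outputs depend on the other variables only through $D$. By (\ref{eq:hid}), the average distance between the law of $(S_A',(Z^n,S_0,S_J))$ given $\omega$ and its uniform product counterpart is therefore negligible.

There are finitely many admissible pairs. Markov's inequality thus gives one $\omega$ for which the error probabilities tend to zero and every $S_A'$ is hidden from $(Z^n,S_0,S_J)$. By (\ref{eq:cont}), this code satisfies
\[
H(S_A|Z^n,S_0,S_J)\ge N\ell\bigl(R_e(A|J)-(6T+1)\delta\bigr)-T-o(1).
\]
If $R_e(A|J)=R(A)$, then $S_A'=S_A$, and (\ref{eq:cont}) gives $I(S_A;Z^n|S_0,S_J)\to0$.

The length is $n=N\ell(1+O(\delta))$, and padding gives codes of all large lengths. Letting $\delta$ tend to zero slowly enough with $n$ proves achievability. \qed

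\medskip\noindent\emph{Direct part of Theorem \ref{th:nested}.}
Replacing $U_k$ by $(U_0,\ldots,U_k)$ changes none of the quantities, so assume that $U_k$ contains its predecessors. Put $U=U_0$, and $V_i=U_k$ for $i\in J_k\setminus J_{k-1}$. Order $\cT$ so that every $J_k$ is an initial segment. Put $f_i=H(V_i|U,Y,V_{<i})$, where $V_{<i}$ denotes the variables preceding $V_i$. The chain rule gives (\ref{eq:d1}) and $f(J_k)=H(U_k|U_0,Y)$.

Given $L$, let $k$ be the least index with $L\subseteq J_k$. Then $(U,V_L)$ is equivalent to $U_k$, so
\[
H(V_L|U)-f(L)\ge H(U_k|U_0)-f(J_k)=I(U_k;Y|U_0).
\]
Hence (\ref{eq:n1}) implies (\ref{eq:d2}). If $L\supseteq J_j$, then $k\ge j$ and
\[
H(V_L|U,Z,V_{J_j})-f(L\setminus J_j)\ge H(U_k|U_j,Z)-H(U_k|U_j,Y)=I(U_k;Y|U_j)-I(U_k;Z|U_j).
\]
Since $R(A\setminus L)\ge R(A\setminus J_k)$, (\ref{eq:n2}) implies (\ref{eq:d3}). \qed

\section{Auxiliary random variables that realize an almost entropic function}\label{sec4}
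For a Markov chain $(U,V_\cT)\to X\to YZ$ and an ordering of $\cT$, define
\[
b_i=I(V_i;Y|U,V_{<i}),\qquad d_i=I(V_i;Y,V_{<i}|U)-I(V_i;Z,V_{\{i\}^c}|U).
\]
One may think of $b_i$ as the rate given to the $i$-th message, and of $d_i$ as the part that remains secret when all the other messages are disclosed. Let $\cP$ be the closed convex hull of the vectors $(\mu(U),b,d)$ over all such chains and orderings. The next proposition converts the separate amounts $d_i$ into an almost entropic equivocation function without reducing the rates.

\begin{proposition}\label{prop:glue}
Let $h$ support a tuple, and let $(\mu,b,d)\in\cP$ satisfy
\begin{equation}\label{eq:glue}
R_0+R(L)\le\mu+b(L),\qquad h(\cT)-h(L^c)\le d(L)\qquad\text{for all }L\subseteq\cT.
\end{equation}
Then the tuple is achievable.
\end{proposition}

\noindent\emph{Proof.}
By (\ref{eq:glue}), $d\ge0$ and $\min_K\{h(K)+d(K^c)\}=h(\cT)$. So Proposition \ref{prop:poly}(a) gives a base $x$ of $h$ with $x\le d$.

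Approximate $(\mu,b,d)$ by a finite convex combination of the vectors that generate $\cP$. Let a time-sharing variable $\Theta$ select the chain and the ordering, and put $U'=(\Theta,U)$. Take $G_1,\ldots,G_T$, independent of all these variables, with entropy function close to $h$. The relations below hold up to an error that can be made arbitrarily small, which is what Proposition \ref{prop:dir} requires.

Put $g_i=H(V_i|U',Y,V_{<i})$, with the ordering selected by $\Theta$. Then $g_i+b_i=H(V_i|U',V_{<i})$ and $g_i+d_i=H(V_i|U',Z,V_{\{i\}^c})$. We have $\mu(U')\ge\mu$. The chain rule, applied for each value of $\Theta$, gives
\begin{align*}
H(V_L|U',Y,V_{L^c})&\le g(L),\\
H(V_L|U')&\ge g(L)+b(L),\\
H(V_L|U',Z,V_J)&\ge g(L\setminus J)+d(L\setminus J).
\end{align*}
Now use $U'$, $V_i'=(V_i,G_i)$ and $f_i=g_i+x_i$ in Proposition \ref{prop:dir}. Since $x$ is a base and $x\le d$,
\begin{align*}
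H(V'_L|U',Y,V'_{L^c})&\le g(L)+h(\cT)-h(L^c)\le f(L),\\
H(V'_L|U')-f(L)&\ge b(L)+h(L)-x(L)\ge b(L),\\
H(V'_L|U',Z,V'_J)-f(L\setminus J)&\ge h(L)-h(J)\qquad(L\supseteq J).
\end{align*}
The first line is (\ref{eq:d1}). The second and (\ref{eq:glue}) give (\ref{eq:d2}). The third and (\ref{eq:supp}) give (\ref{eq:d3}). \qed

\medskip\noindent\emph{Direct part of Theorem \ref{th:sym}.}
Take $U$, $V$ and $h$ from ($*$), and put $\beta=I(V;Y|U)$ and $c=\beta-I(V;Z|U)$. For each $i$, we may choose $V_i=V$ and the other $V_j$ constant. By convexity, $(\mu(U),\beta\tau,c\tau)\in\cP$ for every probability vector $\tau$ on $\cT$. A convex combination of the two inequalities in (\ref{eq:ck}) gives
\begin{equation}\label{eq:tau}
R_0+\tau(L)R(\cT)\le\mu(U)+\beta\tau(L).
\end{equation}

(a) Averaging $h$ over the group preserves ($*$), so assume that $h$ is invariant. The average of a base over the group is again a base, and by transitivity all its entries equal $h(\cT)/T$. Hence $h(\cT)-h(L^c)\le c|L|/T$. For uniform $\tau$ we also have $R(L)=\tau(L)R(\cT)$. Thus (\ref{eq:glue}) holds.

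(b) Let $x$ be a base of $h$. Choose probability vectors $\tau'$ and $\tau''$ with $R_i=\tau'_iR(\cT)$ and $x_i=\tau''_ih(\cT)$, and put $\tau=(\tau'+\tau'')/2$. Then
\[
\tfrac12R(L)\le\tau(L)R(\cT),\qquad \tfrac12\{h(\cT)-h(L^c)\}\le\tfrac12x(L)\le c\,\tau(L).
\]
The halved tuple is supported by $h/2$, and by (\ref{eq:tau}) it satisfies (\ref{eq:glue}). In both cases Proposition \ref{prop:glue} applies. \qed

\medskip
On the Gaussian channel $\varphi$ is strictly concave, and time division is not enough. We use dirty paper coding with coefficients matched to Eve's noise.

\begin{proposition}\label{prop:dpc}
Let the channel be Gaussian or erasure-degraded. Let $0\le R_0\le C_Z$, and let $b\ge0$ satisfy $b(\cT)=C(R_0)$. Put
\[
y_i=b_i+\cdots+b_T,\qquad y_{T+1}=0,\qquad d_i=\varphi(y_i)-\varphi(y_{i+1}).
\]
Then $(R_0,b,d)\in\cP$. The same holds for every other ordering of $\cT$.
\end{proposition}

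\noindent\emph{Proof.}
Consider first an erasure-degraded channel. We may assume $C_Y>0$. Let $X$ achieve $C_Y$. With weight $R_0/C_Z$, take $U=X$ and all $V_i$ constant. With weight $b_i/C_Y$, take $V_i=X$ and the other auxiliary variables constant. The weights sum to one. The resulting vector is $(R_0,b,(1-\kappa)b)$, as required.

For the Gaussian channel, put $\Pi_i=\sigma_Y^2(2^{2y_i}-1)$. Then $\Pi_1\le P$, because $y_1\le C_Y$. Let $X=X_0+\cdots+X_T$ be a sum of independent centered normal variables, with variances $P-\Pi_1$ for $X_0$ and $\Pi_i-\Pi_{i+1}$ for $X_i$. Allowing real auxiliary variables for the moment, set
\[
U=X_0,\qquad V_i=X_i+\alpha_i(X_1+\cdots+X_{i-1}),\qquad \alpha_i=\frac{\Pi_i-\Pi_{i+1}}{\Pi_i+\sigma_Z^2}.
\]
Then $\mu(U)=I(U;Z)=C_Z-\zeta(y_1)=R_0$. The tuples $(U,V_1,\ldots,V_i)$ and $(X_0,\ldots,X_i)$ determine each other, so
\begin{equation}\label{eq:layers}
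I(V_i;Y|U,V_{<i})=y_i-y_{i+1}=b_i,\qquad I(V_i;Z|U,V_{<i})=\zeta(y_i)-\zeta(y_{i+1}).
\end{equation}
Next,
\[
V_i-\alpha_i(Z-U)=X_i-\alpha_i(X_i+\cdots+X_T+N_Z).
\]
This variable is uncorrelated with $X_0,\ldots,X_{i-1}$. By the choice of $\alpha_i$, it is also uncorrelated with $X_i+\cdots+X_T+N_Z$. It is therefore independent of $(U,Z,V_{<i})$. Hence $V_1,\ldots,V_T$ are conditionally independent given $(U,Z)$, and
\[
I(V_i;Z,V_{\{i\}^c}|U)=I(V_i;Z,V_{<i}|U).
\]
The quantity $d_i$ of this chain is thus the difference of the two informations in (\ref{eq:layers}), which is $\varphi(y_i)-\varphi(y_{i+1})$.

Finally, replace $U$ and the $V_i$ by increasingly fine finite quantizations that generate the Borel sets, and keep $X$ unchanged. The Markov chain is preserved. Each of $I(U;Y)$, $I(U;Z)$, $b_i$ and $d_i$ is a signed sum of finite unconditional mutual informations. (If $X_i$ has variance zero, then $V_i=0$.) Mutual information converges under such quantization \cite{pinsker}, and $\cP$ is closed. \qed

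\medskip\noindent\emph{Direct part of Theorem \ref{th:any}.}
Let $s=C(R_0)-R(\cT)\ge0$. Define
\[
p(L)=h(\cT)-h(L^c),\qquad q(\emptyset)=0,\qquad q(L)=\varphi(s+R(L))\quad(L\ne\emptyset).
\]
The function $p$ is nonnegative and supermodular, with $p(\emptyset)=0$. Since $\varphi$ is concave, increasing and nonnegative, $q$ is a polymatroid. Condition (\ref{eq:any}) gives $p\le q$. By Proposition \ref{prop:poly}(c) and (b), there is a convex combination $d$ of greedy vectors of $q$ with $d(L)\ge p(L)$ for all $L$.

The greedy vector for the ordering $T,T-1,\ldots,1$ is the vector of Proposition \ref{prop:dpc} with $b_T=R_T+s$ and $b_i=R_i$ for $i<T$. The other orderings are treated in the same way. By convexity, $(R_0,b,d)\in\cP$ for some $b$ with $b_i\ge R_i$ for all $i$. Thus (\ref{eq:glue}) holds, and Proposition \ref{prop:glue} completes the proof. \qed

\begin{remark}
Take $T=2$ and $\cJ=\{\{1\},\{2\}\}$. Write $e_1=R_e(\{1\}|\{2\})$, $e_2=R_e(\{2\}|\{1\})$ and $C=C(R_0)$. The region of Theorem \ref{th:any} is then given by $R_0\le C_Z$ and
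\[
R_1+R_2\le C,\quad e_i\le R_i,\quad e_1\le\varphi(C-R_2),\quad e_2\le\varphi(C-R_1),\quad e_1+e_2\le\varphi(C).
\]
Necessity follows from (\ref{eq:any}) and submodularity. For sufficiency take $h(L)=\sum_{i\in L}e_i$.
\end{remark}

\section{Conclusion}\label{sec5}
We have extended the capacity theorem of \cite{mh} to an eavesdropper who obtains some of the secret messages. The region is exact for nested disclosures and for transitively symmetric tuples over every finite channel. It is also exact for arbitrary disclosures over Gaussian and erasure-degraded channels. In all three cases strong secrecy holds, also on the boundary, for every collection required to keep its full entropy.

For a general finite channel, with a family that is not nested and a tuple that is not symmetric, we have not determined the region. Theorem \ref{th:sym} locates it within a factor of two, and we do not know whether the condition of Proposition \ref{prop:dir} is necessary there.

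\begin{thebibliography}{99}
\bibitem{bergmans} P.~P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~2, 1974.
\bibitem{cg} T.~Chan and A.~Grant, ``Dualities between entropy functions and network codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~10, 2008.
\bibitem{costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.
\bibitem{edmonds} J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970.
\bibitem{frank} A.~Frank, ``An algorithm for submodular functions on graphs,'' \emph{Ann. Discrete Math.}, vol.~16, 1982.
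\bibitem{hm} M.~Hayashi and R.~Matsumoto, ``Secure multiplex coding with dependent and non-uniform multiple messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5, 2016; arXiv:1202.1332.
\bibitem{hw} M.-H. Hsieh and M.~M. Wilde, ``Public and private communication with a quantum channel and a secret key,'' \emph{Phys. Rev. A}, vol.~80, 022306, 2009.
\bibitem{kyo} D.~Kobayashi, H.~Yamamoto, and T.~Ogawa, ``Secure multiplex coding to attain the channel capacity in wiretap channels,'' arXiv:cs/0509047, 2005.
\bibitem{llps} R.~Liu, T.~Liu, H.~V. Poor, and S.~Shamai, ``Multiple-input multiple-output Gaussian broadcast channels with confidential messages,'' arXiv:0903.3786, 2009.
\bibitem{marton} K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~3, 1979.
\bibitem{mh} R.~Matsumoto and M.~Hayashi, ``Secure multiplex coding with a common message,'' arXiv:1101.4036, 2011.
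\bibitem{matus} F.~Mat\'u\v{s}, ``Infinitely many information inequalities,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{mw} U.~Maurer and S.~Wolf, ``Information-theoretic key agreement: From weak to strong secrecy for free,'' in \emph{Proc. EUROCRYPT}, 2000.
\bibitem{pinsker} M.~S. Pinsker, \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day, 1964.
\bibitem{sw} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, 1973.
\bibitem{wull} J.~Wullschleger, ``Oblivious-transfer amplification,'' in \emph{Proc. EUROCRYPT}, 2007.
\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.
\bibitem{yashfe} G.~Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.
\bibitem{yag} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.
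\bibitem{zy} Z.~Zhang and R.~W. Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, 1997.
\bibitem{zou} S.~Zou, Y.~Liang, L.~Lai, H.~V. Poor, and S.~Shamai, ``Broadcast networks with layered decoding and layered secrecy: Theory and applications,'' \emph{Proc. IEEE}, vol.~103, no.~10, 2015.
\end{thebibliography}
\end{document}
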